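\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\begin{document}

\title{Phase Resetting of Every Winfree Type in Globally Coupled Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Winfree type of a phase resetting is the degree of the map from old phase to new phase, and the familiar types are $0$ and $1$. We ask which types a population can show when a pulse barely moves any of its members. We treat the infinite, noise-free Kuramoto model for a class of even, unimodal, analytic frequency densities that includes the Gaussian and the Lorentzian. We prove that every integer is the type of a single, arbitrarily weak pulse, if the coupling is close enough to its critical value and the individual phase response curve is suitably chosen. The curve $A\sin2\theta$ gives type $-1$ when $R_0\ll A\ll R_0^{1/2}$, where $R_0$ is the stationary order parameter. The proof identifies the type with the degree of a scattering map in the hyperbolic plane.
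\end{abstract}

\maketitle

Many rhythms in biology and chemistry are produced by large populations of oscillators and are probed with brief stimuli \cite{winfree,kuramoto}. A pulse given at phase $\Theta$ leaves the rhythm, after transients, at a new phase $\Theta_+$. The number of turns made by $\Theta_+$ while $\Theta$ makes one is the Winfree type of the resetting. Weak pulses give type $1$, strong pulses often give type $0$, and a change of type signals a pulse after which the phase is undefined \cite{winfree,topology}. Topology allows any integer, but the study of resetting has dealt almost entirely with these two.

Ko and Ermentrout \cite{ko} related the phase response curve (PRC) of globally coupled oscillators to that of a single one. They showed that the response to a finite pulse differs from the population average of the individual responses by a term that records the slipping of locked oscillators and the displacement of drifting ones. For partially locked states they found this term by simulation. Other studies treat infinitesimal pulses \cite{kawamura}, or close the dynamics after the pulse with the Ott--Antonsen ansatz \cite{oa,levnajic,hannay}. In this letter we ask which Winfree types the additional term can produce, and we show that near the onset of synchronization it can produce all of them. We know of no earlier example of a type other than $0$ or $1$ in the Kuramoto model. The local stability theorem for partially locked states \cite{dfg} does not settle the question, since our pulses drive the order parameter far above its stationary value. The mechanism is a relative of the two-pulse echo found below onset in Ref.~\cite{echo}, with the stationary mean field in the place of the first pulse.

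Consider the Kuramoto model in the limit $N\to\infty$, in the frame that rotates with the mean frequency. Let $z$ be the population average of $w=e^{i\theta}$ and let $B=Kz$. An oscillator of frequency $\omega$ obeys $\dot\theta=\omega+\Im(Be^{-i\theta})$, that is,
\begin{equation}
\dot w=i\omega w+\tfrac12(B-\bar Bw^2). \label{ric}
\end{equation}
Throughout, the frequency density $g$ is even and strictly decreasing for $\omega>0$, with $g''(0)<0$. We also assume that it is holomorphic and $O((1+|\omega|)^{-2})$ on some closed strip $|\Im\omega|\le a$.

For $K>K_c=2/(\pi g(0))$ there is a circle of partially locked states with $z=R_0e^{i\Theta}$ \cite{kuramoto,dfg}. Put $h=KR_0$, which tends to $0$ as $K\downarrow K_c$. In these states the mean of $w^k$, $k\ge0$, over the oscillators of frequency $\omega$ is $[e^{i\Theta}\alpha(\omega/h)]^k$. Here
\[
\alpha(x)=ix+\sqrt{1-x^2}
\]
is the branch that maps the upper half-plane into the unit disc. Oscillators with $|\omega|\le h$ are locked and the others drift.

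At $t=0$ a pulse moves every phase from $\theta$ to $\theta+Z(\theta)$, as in Ref.~\cite{ko}, with the amplitude included in $Z$. By Picard iteration the subsequent solution is unique and depends continuously on $\Theta$ over finite times. We say that the pulse \emph{has type $d$} if $z(t)$ converges to a point $R_0e^{i\Theta_+}$ for every $\Theta$, and the circle map $\Theta\mapsto\Theta_+$ is continuous and of degree $d$. Our results are the following.

\begin{theorem}\label{all}
For every integer $d$ there are $K_d>K_c$ and real trigonometric polynomials $Z_K$, $K_c<K<K_d$, such that the pulse $Z_K$ has type $d$ at coupling $K$. The order of $Z_K$ is bounded independently of $K$, and its coefficients tend to zero as $K\downarrow K_c$.
\end{theorem}

\begin{theorem}\label{minus}
For every $\delta>0$ there is $C$ such that, whenever $CR_0\le A\le R_0^{1/2}/C$, the pulse $Z=A\sin2\theta$ has type $-1$, and $\Theta_+$ is within $\delta$ of $\pi-\Theta$ for all $\Theta$.
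\end{theorem}

Near onset these pulses preserve the cyclic order of the oscillators, and each isolated oscillator shows type $1$.

Both results come from one family of pulses. Fix $v\ge0$ and a polynomial $\Xi(p)=\sum_{j\ge1}\Xi_jp^j$, and set
\begin{equation}
Z(\theta)=\frac1\nu\Big[\epsilon v\sin\theta+\frac A2\Im\big(e^{i\theta}\Xi(e^{i\theta})\big)\Big],\qquad
\epsilon=\sqrt{Ah},\qquad
\frac1\nu=\frac1{\pi g(0)}\int\frac{g(0)-g(\omega)}{\omega^2}\,d\omega. \label{pulse}
\end{equation}
We work in the limit
\begin{equation}
A/h\to\infty,\qquad A^2/h\to0, \label{limit}
\end{equation}
in which $h\ll\epsilon\ll A\ll1$. All estimates are uniform in $\Theta$, and $c,C$ denote positive constants that may depend on $g$, $v$ and $\Xi$.

With this pulse we associate a particle $p(s)$ in the unit disc with the hyperbolic metric $2|dp|/(1-|p|^2)$. It moves under the force $\nabla W$, where
\[
W(p)=\tfrac12v^2+\Re\big(e^{i\Theta}\Xi(p)\big).
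\]
Explicitly, with a dot denoting $d/ds$ for the particle,
\begin{equation}
\ddot p+\frac{2\bar p\,\dot p^2}{1-|p|^2}=\tfrac14(1-|p|^2)^2\,\overline{e^{i\Theta}\Xi'(p)},\qquad p(0)=0,\quad\dot p(0)=v/2. \label{newton}
\end{equation}
Its kinetic energy equals $W(p)$. An equivalent first-order system is
\begin{equation}
\dot p=-\tfrac12(1-|p|^2)e^{-i\chi}U,\qquad
\dot\chi=-\Im(\bar p\,e^{-i\chi}U),\qquad
\dot U=-\tfrac12(1-|p|^2)e^{i\chi}\,\overline{e^{i\Theta}\Xi'(p)}, \label{first}
\end{equation}
with $(p,\chi,U)=(0,0,-v)$ at $s=0$. Here $-U$ is the velocity in a parallel frame, and $|U|^2=2W$. We say that the particle \emph{escapes} if $p(s)$ tends to a point $\tau(\Theta)$ of the unit circle at which $W>0$.

\begin{theorem}\label{red}
Suppose that the particle escapes for every $\Theta$. Then $\tau$ is continuous and $U(s)$ has a nonzero limit $U_\infty(\Theta)$. Far enough along the limit \eqref{limit}, the pulse \eqref{pulse} has type $\deg\tau$, and $e^{i\Theta_+}\to U_\infty/|U_\infty|$ uniformly in $\Theta$.
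\end{theorem}

We prove this first and then choose $\Xi$.

To begin, let us separate the echo from the rest of the order parameter. Regard $B(t)$ as given. The flow of Eq.~\eqref{ric} from time $0$ to time $t$ is a M\"obius map $M=M_{\omega,t}$ \cite{mobius}, and it depends holomorphically on $\omega$. For $y=\Im\omega\ge0$,
\begin{equation}
\frac d{dt}(1-|w|^2)=2y|w|^2-(1-|w|^2)\Re(\bar Bw),\qquad
M'(\zeta)=\exp\Big(i\omega t-\int_0^t\bar B\,M(\zeta)\,dt'\Big). \label{flow}
\end{equation}
Hence $M$ maps the closed disc into itself, and $|M'(\zeta)|\le e^{-yt}(1-|M(\zeta)|^2)/(1-|\zeta|^2)$. Put $m=M(0)$. The Schwarz--Pick lemma and Cauchy's estimate give
\begin{equation}
|M'|+|M''|\le Ce^{-yt}(1-|m|^2)\qquad(|\zeta|\le3/4). \label{contr}
\end{equation}
Let $\Gamma$ be the line $\Im\omega=a$. We write
\[
\langle\,\cdot\,\rangle=\int_\Gamma(\,\cdot\,)\,g\,d\omega,\qquad \|\cdot\|=\sup_\Gamma|\cdot|,\qquad \lambda=-i\omega,\qquad \hat g(t)=\langle e^{-\lambda t}\rangle=O(e^{-at}).
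\]
We also extend $Z$ to the Laurent polynomial $Z(\zeta)=\sum Z_k\zeta^k$.

\begin{lemma}\label{echo}
We have $z=\langle m\rangle+E$, where $E=E_0+E_1$ and
\begin{equation}
|E_1|\le C\epsilon^2\min\Big\{\max_{-h\le\omega\le h}(1-|m|^2),\ (ht)^{-3/2}\Big\}. \label{E1}
\end{equation}
As long as $|B|\le A$,
\begin{equation}
E_0=-\frac{\epsilon v}{2\nu}\,\hat g(t)+O(he^{-at/2}). \label{E0}
\end{equation}
\end{lemma}

\begin{proof}
The pulse is the map $F(\zeta)=\zeta e^{iZ(\zeta)}$. On the annulus $1/2\le|\zeta|\le1$ we have $|\Im Z|\le CA(1-|\zeta|)$, so $|F|\le1$. Thus $\varphi=M\circ F$ is holomorphic there and bounded by $1$. Write $\varphi=\sum\varphi_k\zeta^k$. On $|\zeta|=1/2$, Eq.~\eqref{contr} gives
\begin{equation}
\varphi=M+i\zeta ZM'+O(A^2e^{-yt}),\qquad
|\varphi_{-k}|\le CA\,2^{-k}e^{-yt}(1-|m|^2)\quad(k\ge1), \label{phi}
\end{equation}
where the second bound uses that $M$ contains no negative powers.

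For real $\omega$ the mean of $w(t)$ is $\varphi_0+\sum_{k\ge1}(\varphi_ke^{ik\Theta}\alpha^k+\varphi_{-k}e^{-ik\Theta}\bar\alpha^k)$, with $\alpha=\alpha(\omega/h)$. Now $\bar\alpha=-\alpha$ for $|\omega|\ge h$, and $\bar\alpha=1/\alpha$ for $|\omega|\le h$. Therefore $z=\int_{\mathbb R}g\Phi\,d\omega+E_1$, where
\begin{align}
\Phi&=\varphi_0+\sum_{k\ge1}\big(\varphi_ke^{ik\Theta}+(-1)^k\varphi_{-k}e^{-ik\Theta}\big)\alpha^k,\nonumber\\
E_1&=\sum_{k\ge1}e^{-ik\Theta}\int_{-h}^hg\,\varphi_{-k}\,q_k(\omega/h)\,d\omega,\qquad q_k=\alpha^{-k}-(-\alpha)^k. \label{E1def}
\end{align}
The first bound in \eqref{E1} follows from \eqref{phi}. For the second, deform the path in $x=\omega/h$ to the two segments that join $-1$ and $1$ to $i/3$. They lie inside the ellipse $|\alpha|=2/3$, and $\alpha+1/\alpha=2\sqrt{1-x^2}$. So on them $|q_k|\le Ck(3/2)^k(\Im x)^{1/2}$, and $|E_1|\le CAh\int_0^\infty u^{1/2}e^{-htu}du$.

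By \eqref{phi} and the maximum principle, $|\sum_{k\ge0}\varphi_k\zeta^k|\le1+CA$ in the disc. Thus $\Phi$ is bounded and holomorphic for $\Im\omega>0$, and continuous up to the real axis. We move its integral to $\Gamma$ and put $E_0=\langle\Phi-m\rangle$. On $\Gamma$ we have $|\alpha|\le Ch$ and $|\varphi_{\pm k}|\le C2^ke^{-at}$ for $k\ge1$, so $\Phi=\varphi_0+O(he^{-at})$. If $|B|\le A$, Eq.~\eqref{flow} gives $M'=e^{-\lambda t}+O(Ae^{-at/2})$. Then \eqref{phi} gives $\varphi_0=m+iZ_{-1}e^{-\lambda t}+O(A^2e^{-at/2})$. Since $iZ_{-1}=-\epsilon v/(2\nu)$ and $A^2\ll h$, this is \eqref{E0}.
\end{proof}

The echo $E_1$ depends only on the motion of frequencies that were locked before the pulse. Next, we reduce $\langle m\rangle$ to a single slow variable. This is a forced version of the center manifold reduction at onset \cite{center}, and we give a direct proof. Contour integration gives
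\[
\langle\lambda^{-1}\rangle=\frac2{K_c},\qquad\langle\lambda^{-2}\rangle=\frac2{\nu K_c},\qquad\langle\lambda^{-3}\rangle=-\frac\pi2g''(0)>0,
\]
and all the numbers $\langle\lambda^{-j}\rangle$ are real. In a small constant field $Y$, Eq.~\eqref{ric} has on $\Gamma$ the equilibrium
\[
m_*(Y)=\frac{Y/\lambda}{1+\sqrt{1+|Y|^2/\lambda^2}}=\frac Y{2\lambda}-\frac{Y|Y|^2}{8\lambda^3}+\cdots .
\]
The self-consistency condition for $R_0$ reads $K\langle m_*(h)\rangle=h$. Hence $K-K_c=O(h^2)$ and
\begin{equation}
G(Y):=K\langle m_*(Y)\rangle-Y=bY(h^2-|Y|^2), \label{G}
\end{equation}
where $b=b(|Y|)$ is real and lies between two positive constants.

As long as $|B|\le A$, Eq.~\eqref{ric} and $m(0)=0$ give $\|m\|\le A/a$. By the inverse function theorem we can then write
\[
m=m_*(Y)+n,\qquad\langle n/\lambda\rangle=0,
\]
with a unique small $Y(t)=O(A)$. At $t=0$ both $Y$ and $n$ vanish.

\begin{lemma}\label{slow}
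Put $f=G(Y)+KE$. There is $c>0$ such that, with $f^\sharp(t)=|f(t)|+\int_0^te^{-c(t-t')}|f(t')|\,dt'$,
\begin{equation}
\dot Y=\nu f+O(A^2f^\sharp),\qquad B=Y+O(f^\sharp) \label{nf}
\end{equation}
as long as $|B|\le A$.
\end{lemma}

\begin{proof}
By Lemma~\ref{echo}, $B-Y=f+K\langle n\rangle$. Subtracting the equation for $m_*$ from that for $m$ gives
\[
\dot m=-\lambda n+\tfrac12(B-Y)-\tfrac12\big[(\bar B-\bar Y)m^2+\bar Y(m+m_*)n\big]
=\mathcal Ln+\tfrac12f+O\big(A^2(|f|+\|n\|)\big),
\]
where $\mathcal Ln=-\lambda n+\frac12K_c\langle n\rangle$. Note that $\langle\mathcal Ln/\lambda\rangle=0$. Dividing by $\lambda$ and averaging, we obtain $\dot Y=\nu f+O(A^2(|f|+\|n\|))$. It follows that $\dot n=\mathcal Ln+\rho$, with $\|\rho\|\le C(|f|+A^2\|n\|)$ and $\langle\rho/\lambda\rangle=0$. It remains to show that $\|n\|\le Cf^\sharp$.

By variation of constants, $\langle n\rangle$ solves the Volterra equation
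\[
\langle n\rangle=\tfrac12K_c\,\hat g*\langle n\rangle+P,\qquad P(t)=\int_0^t\langle e^{-\lambda(t-t')}\rho(t')\rangle\,dt'.
\]
The Laplace transform of the kernel is $k(\mu)=\frac12K_c\langle(\mu+\lambda)^{-1}\rangle$. It is holomorphic and $O(1/|\mu|)$ for $\Re\mu\ge-a/2$. For $\Re\mu\ge0$ its real part is the Poisson extension of $g/g(0)$, which is less than $1$ except at $\mu=0$. Also $k(0)=1$ and $k'(0)=-1/\nu$. So in some half-plane $\Re\mu\ge-c$ the only pole of $k/(1-k)=k+k^2/(1-k)$ is a simple one at $0$. Shifting the inversion contour for the last term shows that the resolvent kernel is $\nu+O(e^{-ct})$. The constant part causes no growth, because $\langle\rho/\lambda\rangle=0$ implies
\[
\int_0^tP\,dt'=-\int_0^t\langle\lambda^{-1}e^{-\lambda(t-t')}\rho(t')\rangle\,dt'.
\]
Thus $|\langle n\rangle|$, and then $\|n\|$, is at most $C\int_0^te^{-c(t-t')}\|\rho\|\,dt'$. Gronwall's inequality absorbs the term $A^2\|n\|$ in $\rho$, at the cost of a smaller $c$.
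\end{proof}

We also need some facts about the particle. For these we allow any $\Xi$ that is holomorphic in the disc and continuous on its closure, with $\Xi(0)=0$. Gradients and lengths are hyperbolic unless stated otherwise. Cauchy's estimate gives $|\nabla W|\le\sup|\Xi|$, and approximation by polynomials then shows that $|\nabla W|\to0$ at the unit circle.

Let $l$ be arc length along the orbit, $\kappa$ its geodesic curvature, $r$ the distance from the origin, and $\psi$ the angle between the velocity and the outward radial direction. Then
\begin{equation}
|\kappa|\le\frac{|\nabla W|}{2W},\qquad\frac{dr}{dl}=\cos\psi,\qquad\frac{d\psi}{dl}=\kappa-\coth r\,\sin\psi. \label{cone}
\end{equation}
For $\psi_0\le\pi/3$, the cone $|\psi|\le\psi_0$ cannot be left while $|\kappa|<\sin\psi_0$. Inside it $dr/dl\ge1/2$. Since $(1-|p|^2)/2\le2e^{-r}$, the remaining Euclidean length of an orbit that stays in the cone is at most $4e^{-r}$. We may move the origin to any point of the orbit, where $\psi=0$, and so we obtain a criterion for escape:
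\begin{equation}
\text{if $W\ge c>0$ and $|\kappa|\le1/2$ from some time on, the particle escapes.} \label{crit}
\end{equation}
In particular it escapes if $W>0$ on the closed disc, since Harnack's inequality then gives $|\nabla W|\le W$.

\begin{lemma}\label{open}
Suppose that the particle escapes to $\tau$. Let $\mathcal N$ be a neighborhood, in the closed disc, of the closure of its orbit, and let $\delta>0$. There is $T$ such that, after any change of $(\Theta,\Xi)$ that alters $W$ and $\nabla W$ little enough on $\mathcal N$, the particle still escapes, and $|p-\tau|<\delta$ and $|\psi|\le\delta$ for all $s\ge T$.
\end{lemma}

\begin{proof}
Assume $\delta<\pi/3$. Choose a Euclidean neighborhood $\mathcal N'\subset\mathcal N$ of $\tau$, of diameter less than $\delta$, in which $W\ge c$ and $|\nabla W|\le W\sin\delta$ for all small changes. On the original orbit $\kappa\to0$ and $r\to\infty$. So $|\psi|\le\pi/2$ at arbitrarily late times, and \eqref{cone} gives $\psi\to0$. Choose $T$ such that $|\psi(T)|<\delta$ and the part of the disc within Euclidean distance $5e^{-r(T)}$ of $p(T)$ lies in $\mathcal N'$. By continuous dependence the same holds for the changed orbit, with $4$ in place of $5$. That orbit can then leave neither the cone $|\psi|\le\delta$ nor $\mathcal N'$.
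\end{proof}

We can now follow the population from the pulse to its final state.

\begin{proof}[Proof of Theorem \ref{red}]
By Lemma~\ref{open} and compactness, $\tau$ is continuous, and $p\to\tau$ and $\psi\to0$ uniformly in $\Theta$. So $r$ grows linearly in $s$, and $|\dot U|\le Ce^{-r}$ gives uniform convergence of $U$, with $|U_\infty|^2=2W(\tau)>0$. For large $s$ the quotient $\dot p/p$ has positive real part, and $\chi$ is a continuous real function of $\Theta$ on the circle. Hence the winding numbers of $U$, $\dot p$ and $p$ about $0$ agree. That of $U_\infty$ is therefore $\deg\tau$.

\emph{Times up to $t_0=T/\epsilon$.} Fix $T$. While $|B|\le A$, we have $|G|\le CA^3=o(\epsilon^2)$, and Lemma~\ref{echo} gives
\begin{equation}
f^\sharp\le C(\epsilon e^{-ct/2}+\epsilon^2). \label{fs}
\end{equation}
By \eqref{nf}, $|Y|+|B|\le C(1+T)\epsilon\ll A$, so the condition $|B|\le A$ persists up to $t_0$. Also $\int_0^{t_0}|B-Y|\,dt=o(1)$. Put $s=\epsilon t$ and $\tilde U=Y/\epsilon$. Integrating \eqref{nf}, with \eqref{E0} and $\int_0^\infty\hat g\,dt=2/K_c$, we get
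\begin{equation}
\tilde U(s)=-v+\frac{\nu K}{\epsilon^2}\int_0^sE_1\,ds'+O(e^{-as/\epsilon})+o(1). \label{Uint}
\end{equation}

Since $ht_0\to0$, Gronwall's inequality gives $M_{\omega,t}=M_{0,t}+o(1)$ on the closed disc for $-h\le\omega\le h$. The substitution $x=\sin\phi$ shows that $\int_{-1}^1q_k\,dx$ equals $\pi$ for $k=1$ and $0$ otherwise. So \eqref{phi} and \eqref{E1def} give
\[
E_1=\pi g(0)\,h\,e^{-i\Theta}\,[\,iZM_{0,t}'\,]_{-2}+o(\epsilon^2),
\]
where $[\,\cdot\,]_{-2}$ is the coefficient of $\zeta^{-2}$. Write $M_{0,t}(\zeta)=e^{i\tilde\chi}(\zeta-\tilde p)/(1-\bar{\tilde p}\zeta)$. Then
\[
M_{0,t}'=e^{i\tilde\chi}(1-|\tilde p|^2)\sum_{j\ge1}j(\bar{\tilde p}\zeta)^{j-1},\qquad iZ_{-1-j}=-\frac{A}{4\nu}\,\bar\Xi_j\quad(j\ge1),
\]
and therefore
\[
\frac{\nu K}{\epsilon^2}E_1=-\tfrac12(1-|\tilde p|^2)e^{i\tilde\chi}\,\overline{e^{i\Theta}\Xi'(\tilde p)}+o(1).
\]
Substitution of $M_{0,t}$ into Eq.~\eqref{ric} shows that $\tilde p$ and $\tilde\chi$ obey the first two equations of \eqref{first}, with $B/\epsilon$ in place of $U$; these are the equations of Ref.~\cite{chen}. Together with \eqref{Uint}, this says that $(\tilde p,\tilde\chi,\tilde U)$ satisfies the integral form of \eqref{first}, up to errors that are bounded and tend to zero for $s>0$. By Gronwall's inequality it converges to $(p,\chi,U)$ at $s=T$.

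From now on $T$ is large, constants do not depend on $T$, and $o(1)$ refers to fixed $T$. Put $\delta_T=\max_\Theta(1-|p(T)|^2)$. For $-h\le\omega\le h$ we have $m(t_0)=-e^{i\chi(T)}p(T)+o(1)$. Hence at time $t_0$,
\begin{equation}
c\epsilon\le|Y|\le C\epsilon,\qquad1-|m|^2\le2\delta_T,\qquad x:=\frac{\Re(m\bar Y)}{|Y|}=|p|\cos\psi+o(1)\ge\frac34. \label{start}
\end{equation}

\emph{Times after $t_0$.} Define $\xi(t)$ by
\begin{equation}
\dot Y/Y=\nu b\,(h^2-|Y|^2)+\xi. \label{logY}
\end{equation}
Only $\xi$ can turn the phase of $Y$. Consider the maximal interval $[t_0,t_*)$ on which $|B|<A$, $Y\ne0$ and $\int_{t_0}^t|\xi|<1/4$. There \eqref{logY} gives $h/2\le|Y|\le C\epsilon$, and \eqref{fs} gives $f^\sharp\le C\epsilon^2=o(h)$. Consequently $|B-Y|\le h$, and $|Y(t')|\le(1+t-t')|Y(t)|$ for $t_0\le t'\le t$. For $t_0\le t_1\le t<t_*$ we then have
\begin{align}
\int_{t_1}^t\frac{f^\sharp}{|Y|}&\le C\int_{t_1}^t\frac{|G|+|E|}{|Y|}+C\,\frac{f^\sharp(t_1)}h,\nonumber\\
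\nu\int_{t_1}^t\frac{|G|}{|Y|}&\le\Big|\log\frac{|Y(t_1)|}h\Big|+\int_{t_1}^t|\xi|. \label{Gint}
\end{align}
The second line comes from $\frac d{dt}\big|\log(|Y|/h)\big|\le-\nu|G|/|Y|+|\xi|$. By \eqref{nf}, $|\xi|\le C(|E|+A^2f^\sharp)/|Y|$. Combining these inequalities and absorbing the term $CA^2\int|\xi|$, we obtain
\begin{equation}
\int_{t_1}^t|\xi|\le C\int_{t_1}^t\frac{|E|}{|Y|}+CA^2\Big(\Big|\log\frac{|Y(t_1)|}h\Big|+\frac{f^\sharp(t_1)}h\Big). \label{key}
\end{equation}
Take $t_1=t_0$. The last term is $O(A^2\log(1/h))=o(1)$, and by \eqref{E0} the contribution of $E_0$ is also $o(1)$.

To bound the contribution of $E_1$, let $t_2$ be the first time after $t_0$ at which $|Y|=10h$, or $t_*$ if there is none. For $-h\le\omega\le h$ and $t_0\le t<t_2$, Eqs.~\eqref{ric} and \eqref{logY} give
\[
\dot x\ge\tfrac12|Y|(1-x^2)-2h-|\xi|.
\]
The right side is at least $-|\xi|$ when $|x|\le3/4$. So $x\ge1/2$ throughout, and $\Re(\bar Bm)\ge|Y|/3$. Put $l(t)=\int_{t_0}^t|Y|$. Then \eqref{flow}, \eqref{E1} and \eqref{start} give $|E_1|\le C\epsilon^2\delta_Te^{-l/3}$. On the other hand $\frac d{dt}\log|Y|\ge-|Y|/12-|\xi|$, so $|Y|^2\ge c\epsilon^2e^{-l/6}$. Thus
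\[
\int_{t_0}^{t_2}\frac{|E_1|}{|Y|}\,dt\le C\delta_T\int_0^\infty e^{-l/6}\,dl\le C\delta_T.
\]
If $t_2<t_*$, then $|Y|$ has fallen from $20h$ to $10h$, which by \eqref{logY} takes a time of at least $c/h^2$. The second bound in \eqref{E1} then gives
\[
\int_{t_2}^{t_*}\frac{|E_1|}{|Y|}\,dt\le\frac{C\epsilon^2}h\int_{c/h^2}^\infty(ht)^{-3/2}dt\le CAh^{-1/2}=o(1).
\]
Therefore
\begin{equation}
\int_{t_0}^{t_*}|\xi|\le C\delta_T+o(1). \label{small}
\end{equation}
For large $T$ this is less than $1/8$. Since also $|B|\le C\epsilon$ and $|Y|\ge h/2$, none of the conditions that define $t_*$ can fail, and $t_*=\infty$.

By \eqref{Gint} and \eqref{small}, $\log Y$ has bounded variation. So $Y$ converges, its limit is a zero of $G$, and this limit has modulus $h$. Then $f^\sharp\to0$, and $B$ has the same limit, $he^{i\Theta_+}$.

To see that $\Theta_+$ is continuous, fix the pulse, $K$ and an old phase $\Theta_0$, and take $t=\infty$ in \eqref{key}. As $t_1\to\infty$, the integral on the right tends to zero uniformly in $\Theta$, by Lemma~\ref{echo}. The last term tends to zero at $\Theta_0$ and is continuous in $\Theta$ for fixed $t_1$. Hence near $\Theta_0$ the function $e^{i\Theta_+}$ is as close as we wish to a continuous function $Y(t_1)/|Y(t_1)|$, and so it is continuous at $\Theta_0$.

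Lastly, \eqref{small} shows that $\Theta_+$ is within $C\delta_T+o(1)$ of $\arg U(T)$. As $T$ can be taken arbitrarily large, $e^{i\Theta_+}\to U_\infty/|U_\infty|$ uniformly, and the two maps eventually have the same degree.
\end{proof}

The simplest case is a pure second harmonic.

\begin{proof}[Proof of Theorem \ref{minus}]
Take $v=0$ and $\Xi=2\nu p$, so that $Z=A\sin2\theta$. The particle starts at rest and accelerates along the radius to $\tau=e^{-i\Theta}$, where $W=2\nu>0$. On a radius $\chi=0$, so $U$ is a positive multiple of $-e^{-i\Theta}$. As $C\to\infty$, the condition $CR_0\le A\le R_0^{1/2}/C$ forces $K\to K_c$ and the limit \eqref{limit}. Theorem~\ref{red} now applies.
\end{proof}

Next, we construct the other types. A hill that a particle cannot climb forces its exit point to go around the circle, as in the degree theory of potential scattering \cite{knauf}. Two hills could trap the particle between them, so we let each hill rise only for a narrow range of $\Theta$.

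\begin{proof}[Proof of Theorem \ref{all}]
Take $v=\sqrt2$. It suffices to find a function $\Xi$, holomorphic in the disc and continuous on its closure, for which the particle always escapes and $\deg\tau=d$. Indeed, by Lemma~\ref{open} and compactness, a close polynomial approximation that vanishes at $0$ has the same properties, and we can apply Theorem~\ref{red} with $A=h^{3/4}$. For $d=0$ take $\Xi=0$. Now let $d\ne0$.

\emph{A weak deflection.} First let $\Xi=\eta p$ with $\eta>0$ small. Then $W>0$, so the particle escapes, to a point $\tau_0(\Theta)$. By \eqref{cone}, $\psi=O(\eta)$ and $\dot r=\sqrt2+O(\eta)$. The polar angle $\vartheta$ starts at $0$ and obeys
\[
\frac d{ds}\big(\dot\vartheta\sinh^2r\big)=-\eta\tanh(r/2)\sin(\Theta+\vartheta).
\]
Integrating twice shows first that $\vartheta=O(\eta)$, and then that
\begin{equation}
\arg\tau_0=-c_0\eta\sin\Theta+O(\eta^2),\qquad c_0=\frac12\int_0^\infty\frac{dr}{\sinh^2r}\int_0^r\tanh(r'/2)\,dr'>0. \label{defl}
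\end{equation}
In particular $\deg\tau_0=0$.

\emph{The hills.} Put $\Theta_*=0$ if $d>0$ and $\Theta_*=\pi$ if $d<0$. For $1\le j\le|d|$ define
\[
\Theta_j=\Theta_*+\frac j{4|d|},\qquad I_j=[\Theta_j-\delta,\Theta_j+\delta],\qquad\sigma_j=e^{-ic_0\eta\sin\Theta_j},\qquad\zeta_j(p)=\log\frac{\sigma_j+p}{\sigma_j-p}.
\]
Let $I_0$ be the arc $|\Theta-\Theta_*-\pi|\le1/2$. The map $\zeta_j=u+i\phi$ takes the disc onto the strip $|\phi|<\pi/2$, with metric $(du^2+d\phi^2)/\cos^2\phi$. Let $S(x)=1/(1+e^{-x})$, and put $S_j=S(\beta\zeta_j-L)$ and $x_j=\beta\Re\zeta_j-L$. We use
\[
\Xi=\eta p-\mu\Lambda\sum_{j=1}^{|d|}e^{-i\Theta_j}\big(S_j(p)-S_j(0)\big).
\]
The function we want has $\mu=1$, and $0\le\mu\le1$ serves as a homotopy.

The constants are chosen in the following order. Fix $\Lambda\in(1,3/2)$ and $c_1\in(0,1/8)$ with $\Lambda\cos(1/(8|d|))\le1-2c_1$. Fix $X>0$ with $\Lambda S(X)>1$. Then take $\delta\le1/(16|d|)$ and $\beta$ small, then $\eta$ small, and finally $L$ large. In the rest of this proof $o(1)$ refers to $L\to\infty$.

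Each $S_j$ is continuous on the closed disc. As $L\to\infty$, both $S_j$ and its gradient tend to zero uniformly outside any neighborhood of $\sigma_j$. So at each point all but at most one of the $S_j$ are $o(1)$. Since $S(x+iy)=S(x)+O(|y|)$ for $|y|\le1$, and likewise for $S'$,
\begin{equation}
W=1-\mu\Lambda\sum_k\cos(\Theta-\Theta_k)S(x_k)+O(\beta+\eta)+o(1),\qquad|\nabla W|=O(\beta+\eta). \label{W}
\end{equation}

\emph{Escape outside $I_1,\dots,I_{|d|}$.} On $I_0$ all the cosines in \eqref{W} are negative. So $W>0$ on the closed disc, and the particle escapes for every $\mu$. Let $\mathcal C$ be the complement of the interiors of $I_0,\dots,I_{|d|}$. On this compact set $\sin\Theta\ne\sin\Theta_j$, so \eqref{defl} gives $\tau_0\ne\sigma_j$ for all $j$. By Lemma~\ref{open} and compactness, the particle escapes on $\mathcal C$ for every $\mu$, with $\tau=\tau_0+o(1)$.

\emph{Escape on $I_j$, $j\ge1$.} Let $\mu=1$ and use the coordinates $\zeta_j=u+i\phi$. For $k\ne j$ we have $\Lambda\cos(\Theta-\Theta_k)\le1-2c_1$. Hence \eqref{W} gives
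\begin{equation}
W\ge c_1\ \text{ and }\ |\kappa|\le1/2\quad\text{for }x_j\le0,\qquad\qquad W<0\quad\text{for }x_j\ge X. \label{regions}
\end{equation}
The slab $-1\le x_j\le X$ shrinks to $\sigma_j$ as $L\to\infty$. On it $dp/d\zeta_j\to0$, while the other terms of $\Xi$ have bounded derivatives in $p$. So there $W_u-iW_\phi=-\Lambda\beta[S'(x_j)+O(\beta+\delta)]+o(1)$. With $\gamma=\frac13\beta\min_{[-1,X]}S'$, this yields
\begin{equation}
W_u\le-2\gamma,\qquad|W_\phi|\le\gamma\qquad\text{in the slab.} \label{slab}
\end{equation}

If $x_j\le0$ at all late times, the particle escapes by \eqref{crit}. Suppose instead that $x_j>0$ at arbitrarily late times. The particle cannot go from $x_j>0$ to $x_j<-1$ and back. During such an excursion into $x_j\le0$, its distance $r_1$ from the geodesic $x_j=0$ would have a local maximum greater than $1$. But at that point $d^2r_1/dl^2\ge\tanh r_1-1/2>0$. The particle also cannot enter the region $W<0$. So it eventually stays in the slab.

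Put $D=\dot u/\cos^2\phi$ and $y=\tan\phi$. In the strip, the equations of motion and the conservation of energy give
\[
\dot D=W_u,\qquad\ddot y=2Wy+W_\phi,\qquad D^2\le2W(1+y^2).
\]
By \eqref{slab}, $D\le-2\gamma s+O(1)$. Hence $u$ eventually decreases to a limit $u_\infty$, and $|y|\to\infty$. Say $y\to+\infty$; the other case is the same. The particle then tends to the boundary point $(u_\infty,\pi/2)$, where $W\ge0$. If $W$ vanished there, \eqref{slab} would give, at late times,
\[
W(u,\phi)\le W(u_\infty,\phi)\le\gamma(\pi/2-\phi)\le\gamma/y.
\]
Then $\ddot y\le3\gamma$, and $D^2\le2\gamma(y+1/y)\le3\gamma^2s^2+O(s)$. This contradicts $D\le-2\gamma s+O(1)$. So the particle escapes.

\emph{The degree.} By Lemma~\ref{open}, $\tau$ is continuous in $(\mu,\Theta)$ wherever the particle escapes. Outside $I_1,\dots,I_{|d|}$, the homotopy in $\mu$ joins $\tau$ to $\tau_0$ and moves the values at the ends of these intervals by $o(1)$. So on that part of the circle, the increments of $\arg\tau$ and $\arg\tau_0$ agree up to $o(1)$.

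On $I_j$, Eq.~\eqref{defl} shows that $\tau_0$ stays near $\sigma_j$ and passes from one side of it to the other. It passes clockwise if $d>0$ and counterclockwise if $d<0$. The path $\tau$ has the same end points up to $o(1)$, but it avoids $\sigma_j$, because $W(\sigma_j)<0$. It must therefore go the other way around the circle, and its increment differs from that of $\tau_0$ by $2\pi\operatorname{sgn}d+o(1)$. Summing over $j$ gives $\deg\tau=d$.
\end{proof}

Finally, let us compare these results with the earlier descriptions. For a Lorentzian $g$, the phases in the partially locked state follow the Poisson kernel centered at $R_0e^{i\Theta}$. Thus $z(0+)$ is the harmonic extension of the pulse map $F$, evaluated at that point. If $F$ is any orientation-preserving homeomorphism of the circle, this extension is an orientation-preserving homeomorphism of the disc, by the Rad\'o--Kneser--Choquet theorem \cite{duren}. So $z(0+)$ traces a positively oriented simple closed curve, and when it avoids $0$ its winding number is $0$ or $1$. The Ott--Antonsen equation for this model conserves $\arg z$. Applying that equation from the moment of the pulse can therefore predict no other type. The other types are created afterwards, by the echo.

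The type also constrains the real-valued PRC $Z_c$ of Ref.~\cite{ko}, which is the total phase shift of the oscillator with the mean frequency. Since $B\to he^{i\Theta_+}$, the phase of this oscillator converges to $\Theta_+$ modulo $\pi$. If $Z_c$ were continuous, $\Theta+Z_c-\Theta_+$ would be constant, and the type would be $1$. So for every other type, $Z_c$ must have discontinuities like the walkthrough jumps of Ref.~\cite{ko}, although the collective phase is reset continuously.

In summary, we have shown that the infinite, noise-free Kuramoto model near onset, under the stated assumptions on $g$, has resettings of every Winfree type. Each is produced by one weak pulse that preserves the order of the oscillators, and type $-1$ needs only a second harmonic. We have not estimated how close to onset a given type requires the coupling to be, or how much noise and finite-size fluctuation it can tolerate.

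\end{document}
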